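# Exact stationarity and regeneration for a continuously observed diffusion process with unknown coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a recurrent elliptic diffusion in $\mathbb R^d$, of which a single trajectory is observed in continuous time. Its coefficients are locally Lipschitz and unknown. We are given only a bound on the drift and two ellipticity constants on a ball around a cube $K$. From these we build a randomized stopping time at which $X$ has exactly its invariant law conditioned on $K$, whatever the starting point. The time spent in $K$ before stopping has moments of all orders, and the stopping time has finite mean if $X$ is positive recurrent. This gives observable regeneration times in every dimension. For $d\ge2$ the bound on the drift cannot be dropped. For discrete-time Markov chains with unknown smooth transition densities, no exact rule has finite mean for all the densities.

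**Key words:** diffusion process, regeneration method, Nummelin splitting, stationarity detection, exact sampling, Bernoulli factory.

## 1 Introduction

Consider a recurrent diffusion in $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\tag{1.1}$$
with unknown coefficients and invariant measure $\mu$. We watch one trajectory, which we can neither steer nor restart. Given a cube $K$, we ask for a stopping time $\tau$, computed from the observations, such that $X_\tau$ has exactly the unknown law $\mu_K=\mu(\cdot\cap K)/\mu(K)$.

The question comes from the work of Löcherbach, Loukianova and Loukianov (2011). They estimate the drift on $K$ when $d=1$, out of the stationary regime and under polynomial moment conditions on hitting times. Their tool is regeneration at the visits to a point, and they propose Nummelin splitting as the way to higher dimensions. But visits to a point can be read from the data, whereas the splitting times of Nummelin (1978) and of Löcherbach and Loukianova (2008) are defined through the transition kernel. A statistician can only approximate them, as Bertail and Clémençon (2006) do.

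Exact stopping of an unknown process goes back to Asmussen, Glynn and Thorisson (1992). They showed that it is possible on a given finite state space, and impossible for the class of all chains on a countable one. Lovász and Winkler (1995) and Propp and Wilson (1998) found efficient rules for finite chains. On general state spaces, the exact methods that we know need an atom or access to the split chain; see also Flegal and Herbei (2012) and Lee, Doucet and Łatuszyński (2014). Neither is available here when $d\ge2$, since the kernel is unknown and points are polar.

Our first result is that exact stopping is nevertheless possible in every dimension (Theorem 4.2). The rule uses only a bound on $b$ and ellipticity constants on a ball around $K$. It needs no rate of ergodicity, and it covers null recurrence. The time spent in $K$ before $\tau$ has all moments, and $\tau$ inherits each moment of order $p\ge1$ from the hitting time of $K$. Iterating the rule gives observable regeneration times, and extracts from one non-stationary trajectory a sequence of exactly independent, identically distributed segments. The constants are large, and we make no claim of practical efficiency.

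We then show where this possibility ends. For $d\ge2$ a bound on the drift is necessary, and a nontrivial regeneration law prescribed in advance cannot be reached in finite mean time. For discrete-time chains with smooth transition densities, finite mean is impossible even with the invariant law as target.

The construction applies to any Markov process on a cube whose resolvent satisfies two quantitative conditions. We expand the distance to equilibrium as a sum over binary trees, by cutting time intervals into thirds. Each term is a product of small finite matrices, and each factor can be amplified separately by a Bernoulli factory. This shows that an observer who may reset the process to equilibrium can reach equilibrium with at most half a reset on average. The resets are then removed by recursion.

Section 2 sets out the assumptions. Section 3 treats the problem with resets, and Section 4 contains the main theorems. Section 5 gathers the probabilistic tools, Sections 6 and 7 give two postponed proofs, and Section 8 proves the impossibility results.

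## 2 Model assumptions

We take $K=[0,1]^d$; other cubes follow by scaling and translation. Let $D$ be the closed ball with centre $0$ and radius $3\sqrt d$. Put $a=\sigma\sigma^*$, and let $L$ be the generator of (1.1). The class $\mathcal M(b_0,\sigma_0,\sigma_1)$, where $\sigma_0>0$, is defined as follows.

**Assumption 2.1**

1. The coefficients $b,\sigma$ are locally Lipschitz, and $a$ is everywhere positive definite.
2. The process does not explode and is recurrent.
3. On $D$ we have $|b|\le b_0$ and $\sigma_0^2I\le a\le\sigma_1^2I$.

Such a process has an invariant measure $\mu$, unique up to a factor, with $0<\mu(K)<\infty$, and it satisfies the ratio ergodic theorem. Let $H$ be the hitting time of $K$, and put
$$\Lambda_p=\sup_{y\in\partial D}(E_yH^p)^{1/p}\in[0,\infty].$$
If $X$ is positive recurrent, then $\Lambda_1$ and all $E_xH$ are finite. For these facts see Khasminskii (1960).

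A *stopping rule* is a stopping time of the right-continuous filtration generated by the path and by independent auxiliary random variables. It is one fixed functional, the same for all the processes considered.

The construction itself needs only the following.

**Assumption 2.2** $Y$ is a right-continuous strong Markov process on $K$, with infinite lifetime and Borel semigroup $(T_s)$. There are known positive constants $C_0,\alpha,\kappa$ such that $U=\int_0^\infty e^{-s}T_s\,ds$ satisfies:

1. $|Uf(x)-Uf(y)|\le C_0|x-y|^\alpha\|f\|_\infty$ for all bounded Borel $f$ and all $x,y\in K$;
2. $U(x,Q)\ge r^\kappa/C_0$ for all $x\in K$ and every open cube $Q\subset K$ of side $r$.

Then $Y$ has a unique invariant probability $\pi$ (Lemma 5.1). Until the end of Section 7, the positive constants $c,C$ depend only on $d$ and on the constants of the assumption in force. The constant $C(p)$ may also depend on $p$.

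### 2.1 The trace of a diffusion

Our main example is $X$ run on the clock that counts its time in $K$:
$$A_t=\int_0^t1_K(X_u)\,du,\qquad\theta_s=\inf\{t:A_t>s\},\qquad Y_s=X_{\theta_s}.\tag{2.2}$$
By recurrence $A_\infty=\infty$. By the cone condition $\theta_0=0$ when $x\in K$. So $Y$ is a right-continuous strong Markov process on $K$.

**Proposition 2.3** *Under Assumption 2.1, the process (2.2) satisfies Assumption 2.2 with constants depending only on $d,b_0,\sigma_0,\sigma_1$. Moreover $\pi=\mu_K$, and for $p\ge1$,*
$$\sup_{x\in K}(E_x\theta_1^p)^{1/p}\le C(p)(1+\Lambda_p).\tag{2.3}$$

The proof is in Section 7.

## 3 Stopping with resets

We work under Assumption 2.2, and first smooth the semigroup by subordination. Let $S'$ be the first passage process of a Brownian motion with unit drift, and let $S''$ be an independent standard gamma process. Put $S=S'+S''$ and $P_t=E\,T_{S_t}$. The $P_t$ form a semigroup preserving $\pi$.

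Divide $K$ into $m^d$ disjoint cubes of side $1/m$, the *cells of order $m$*. Write $\pi_Q=\pi(\cdot\mid Q)$, and put $\Pi_mf(x)=\pi_Q(f)$, where $Q$ is the cell containing $x$. In particular, $\Pi=\Pi_1$ is the kernel $\Pi(x,\cdot)=\pi$. For a signed kernel $B$ we use the norms
$$\|B\|=\sup_{\|f\|_\infty\le1}\|Bf\|_\infty\ \le\ \|B\|_*=\sup_{\pi(|f|)\le1}\|Bf\|_\infty,$$
where $f$ is bounded and Borel. Composing $B$ on either side with some $P_t$ does not increase $\|B\|_*$.

A *scheme* is a randomized procedure made of two kinds of steps.

- A *run* of length $t\in(0,1]$ lets $Y$ evolve during a fresh copy of $S_t$. It applies the kernel $P_t$. Longer runs are made of several steps.
- A *reset* restarts $Y$ at an independent point of law $\pi$.

The scheme sees the position at the end of each step, and then chooses the next step or stops. It *realizes* a kernel $M$ if, from every $x$, it stops almost surely at a position of law $M(x,\cdot)$. For instance, resetting until the position falls in a cell $Q$ gives the law $\pi_Q$, and doing so for the current cell realizes $\Pi_m$.

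Resets are fictitious, and a single one realizes $\Pi$. The point of the next result is that fewer are enough on average.

**Proposition 3.1** *There is a scheme, depending only on $d,C_0,\alpha,\kappa$, which begins with a run and realizes $\Pi$. From every starting point, its mean number of resets is at most $1/2$, and its number $N$ of steps satisfies $EN^p\le C(p)$ for all $p\ge1$.*

**Proof** *Step 1: an expansion of the semigroup.* For $j\ge1$ put $t_j=3^{-j}$ and $q_j=4^{-j}$. Put also $q_0=1/2$ and $m_0=1$. By Lemma 5.1 we can choose an integer $t_0\ge1$ and integers $m_j\le C^j$, depending only on the known constants, such that
$$\mathsf B_j=(I-\Pi_{m_j})P_{t_j}\quad\text{satisfies}\quad\|\mathsf B_j\|_*\le q_j/4,\qquad j\ge0.\tag{3.4}$$
For $j\ge1$ put $\mathsf C_j=P_{t_j}\Pi_{m_j}P_{2t_j}$. Then
$$P_{3t_j}=\mathsf C_j+P_{t_j}\mathsf B_jP_{t_j}.\tag{3.5}$$

We iterate this identity at random. Start from a formal letter $\mathsf G_1$. Independently for each occurrence, replace $\mathsf G_j$ by $\mathsf C_j$ with probability $1-q_j$, and by $\mathsf G_{j+1}\mathsf B_j\mathsf G_{j+1}$ with probability $q_j$. The largest index $J$ that appears satisfies
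$$P(J>j)\le2^jq_1\cdots q_j=2^{-j^2}.\tag{3.6}$$
So the result is almost surely a finite word, with at most $2^J$ letters. Letters $\mathsf C$ and $\mathsf B$ alternate in it, and it begins and ends with a $\mathsf C$.

For any word $w$ of this alternating form, let $\hat w$ be the product of its letters, after replacing $\mathsf C_j$ by $\mathsf C_j/(1-q_j)$ and $\mathsf B_j$ by $\mathsf B_j/q_j$. If $w$ has $k$ letters $\mathsf B$, then
$$\|\hat w\|\le(4/3)^{k+1}4^{-k}\le4/3.$$
Let $F_j$ be the mean of $\hat w$ for the word grown from $\mathsf G_j$. By independence,
$$F_j=\mathsf C_j+F_{j+1}\mathsf B_jF_{j+1}.$$
Compare this with (3.5), noting that $t_j=3t_{j+1}$. The numbers $e_j=\|F_j-P_{3t_j}\|$ are at most $7/3$, and they satisfy $e_j\le\frac73\|\mathsf B_j\|e_{j+1}\le e_{j+1}/2$. Hence they all vanish, and $F_1=P_1$.

Now fix an integer $n\ge1$, to be chosen in Step 4. Grow $n+1$ independent words from $\mathsf G_1$ and join them by $n$ letters $\mathsf B_0$. From now on, $w$ denotes the resulting word. Since $\mathsf B_0=P_{t_0}-\Pi$,
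$$E\hat w=2^nP_1(\mathsf B_0P_1)^n=2^n(P_\ell-\Pi),\qquad\ell=nt_0+n+1.$$
With $\eta=(1+2^{n-1})^{-1}$, this reads
$$\Pi=(1-\eta)P_\ell+\eta\,E\big(\Pi-\tfrac12\hat w\big).\tag{3.7}$$
Our scheme makes a run of length $\ell$ with probability $1-\eta$. Otherwise it draws $w$ and realizes $\Pi-\frac12\hat w$, as we now explain.

*Step 2: amplified signs.* Write $w=\mathsf C_{j_0}\mathsf B_{l_1}\mathsf C_{j_1}\cdots\mathsf B_{l_k}\mathsf C_{j_k}$. For $1\le i\le k$ and cells $Q,Q'$ of orders $m_{j_{i-1}},m_{j_i}$, put
$$g_i(Q,Q')=\frac{2}{q_{l_i}\pi(Q')}\,\pi_Q\big(P_{2t_{j_{i-1}}}\mathsf B_{l_i}P_{t_{j_i}}1_{Q'}\big).$$
By (3.4), $|g_i|\le1/2$. We need a random sign with this unknown mean.

We have $g_i(Q,Q')=(u^+-u^-)/v$, where $v=q_{l_i}\pi(Q')/2$ and $u^+,u^-$ come from the two terms of $\mathsf B_{l_i}=P_{t_{l_i}}-\Pi_{m_{l_i}}P_{t_{l_i}}$. A scheme can toss coins with each of these probabilities. For $u^\pm$, reset until $Q$ is reached, realize the indicated Markov kernels, and check whether the position lies in $Q'$. For $v$, use one reset and an auxiliary coin. Every toss begins with a reset, so it is independent of the past.

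The number
$$e=\tfrac12(v+u^+)-\tfrac12u^-$$
lies in $[v/4,3v/4]$, and Lemma 5.1 gives a known lower bound for $v$. Lemma 5.2 therefore provides a coin of probability $e$, and then a coin of probability $e/v=(1+g_i(Q,Q'))/2$. This is the required sign.

*Step 3: realizing $\Pi-\frac12\hat w$.* Let $c_w=2^{-k-1}\prod_{i=0}^k(1-q_{j_i})^{-1}\le1$. Summing over the cells used by each letter $\mathsf C$ gives
$$\tfrac12\hat wf(x)=c_w\sum_{Q_0,\dots,Q_k}P_{t_{j_0}}(x,Q_0)\Big[\prod_{i=1}^k\pi(Q_i)\,g_i(Q_{i-1},Q_i)\Big]\pi_{Q_k}\big(P_{2t_{j_k}}f\big),\tag{3.8}$$
where $Q_i$ has order $m_{j_i}$. Proceed as follows.

1. Make a run of length $t_{j_0}$, and let $Q_0$ be the cell reached.
2. Use $k$ resets to draw independent cells $Q_1,\dots,Q_k$ with probabilities $\pi(Q_i)$. Generate conditionally independent signs $\xi_i$ with means $g_i(Q_{i-1},Q_i)$. Accept with probability $\frac12(1-c_w\xi_1\cdots\xi_k)$. Repeat this trial, with the same $Q_0$, until acceptance.
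3. Reset until the accepted cell $Q_k$ is reached, make a run of length $2t_{j_k}$, and stop.

Since $\mathsf B_{l_k}1=0$, we have $\sum_{Q'}\pi(Q')g_k(Q,Q')=0$. So each trial is accepted with probability exactly $1/2$. Given $Q_0$, the accepted cells have the law
$$\pi(Q_1)\cdots\pi(Q_k)\Big(1-c_w\prod_{i=1}^kg_i(Q_{i-1},Q_i)\Big).$$
By (3.8) and the invariance of $\pi$, the procedure realizes $\Pi-\frac12\hat w$. By (3.7), the whole scheme realizes $\Pi$.

*Step 4: the number of steps.* Let $J$ now be the largest index in $w$. All the cells used have mass at least $C^{-J}$, and Lemma 5.2 is applied with $\delta\ge C^{-J}$. We apply Lemma 5.3 in turn to the two uses of Lemma 5.2 and to the trials. Given $w$, it shows that the number of steps in Step 3 has $L^p$ norm at most $C(p)\,k\,C^J$.

If $J_0,\dots,J_n$ are the largest indices in the $n+1$ subwords, then
$$k\,C^J\le\Big(\sum_{i=0}^n2^{J_i}\Big)\Big(\sum_{i=0}^nC^{J_i}\Big).$$
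By (3.6), the right side has $L^p$ norm at most $C(p)n^2$. The mean number of resets is therefore at most $C\eta n^2\le Cn^22^{-n}$. We fix $n$ so that this is at most $1/2$. The bounds on $EN^p$ follow as well. •

## 4 Stopping along a single trajectory

We now remove the resets.

**Theorem 4.1** *There is a stopping rule $\hat\tau$, depending only on $d,C_0,\alpha,\kappa$, such that for every process satisfying Assumption 2.2, every $x\in K$ and every $p\ge1$,*
$$P_x(Y_{\hat\tau}\in\cdot)=\pi,\qquad E_x\hat\tau^p\le C(p).$$

**Proof** Let $\mathcal A$ be the scheme of Proposition 3.1 in which each reset is replaced by a recursive call to $\mathcal A$ from the current position. It makes only runs. By the strong Markov property, it can be carried out along one trajectory of $Y$. Let $\hat\tau$ be the time at which it ends.

We analyse it by truncating the recursion, a standard device in perfect simulation (Huber, 2016). Let $\mathcal A_0$ be a true reset. Let $\mathcal A_{r+1}$ be the scheme of Proposition 3.1 with each reset replaced by $\mathcal A_r$.

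Suppose that $\mathcal A_r$ realizes $\Pi$. Then, given the past, each call to it ends at a point of law $\pi$. The steps and positions seen at the top level of $\mathcal A_{r+1}$ thus have the same joint law as with true resets. So $\mathcal A_{r+1}$ realizes $\Pi$ too. By the same induction, the mean number of true resets in $\mathcal A_r$ is at most $2^{-r}$.

The procedures $\mathcal A$ and $\mathcal A_r$ can be coupled so that they agree until the first true reset. With probability at least $1-2^{-r}$ there is none, and both stop at the same position. Letting $r\to\infty$ shows that $\mathcal A$ stops almost surely, and that $Y_{\hat\tau}$ has law $\pi$.

By Proposition 6.1, the total number of runs in $\mathcal A$ has $p$-th moment at most $C(p)$ for all $p$. Given the past, the duration of each run is stochastically smaller than $S_1$, which has all moments. Lemma 5.3 concludes the proof. •

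Here is our main result.

**Theorem 4.2** *Let $d\ge1$. There is a stopping rule $\tau$, depending only on $d,b_0,\sigma_0,\sigma_1$, with the following properties. For every diffusion in $\mathcal M(b_0,\sigma_0,\sigma_1)$ and every $x\in\mathbb R^d$, the time $\tau$ is almost surely finite and*
$$P_x(X_\tau\in\cdot)=\mu_K.$$
*Moreover, for all $p\ge1$,*
$$E_x\Big(\int_0^\tau1_K(X_s)\,ds\Big)^p\le C(p),\qquad(E_x\tau^p)^{1/p}\le(E_xH^p)^{1/p}+C(p)(1+\Lambda_p).$$

**Proof** Wait until time $H$, so that we may suppose $x\in K$. Apply Theorem 4.1 to the trace (2.2), as Proposition 2.3 allows, and put $\tau=\theta_{\hat\tau}$. Then $X_\tau=Y_{\hat\tau}$ and $A_\tau=\hat\tau$. Finally,
$$\tau\le\sum_{i=1}^{\lceil\hat\tau\rceil}(\theta_i-\theta_{i-1}),$$
and the event $\{\lceil\hat\tau\rceil\ge i\}$ is known at time $\theta_{i-1}$. The last bound follows from (2.3) and Lemma 5.3. •

Fix $\Delta\ge0$. Put $R_1=\tau$, and obtain $R_{n+1}$ by starting the rule again at time $R_n+\Delta$, with fresh auxiliary variables.

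**Corollary 4.3** *Under Assumption 2.1, the segments $(X_{R_n+s})_{0\le s\le\Delta}$, $n\ge1$, are independent, and each has the law of the diffusion started from $\mu_K$. The cycles $(X_{R_n+s})_{0\le s\le R_{n+1}-R_n}$ form a stationary one-dependent sequence. If $X$ is positive recurrent, $R_n/n$ converges almost surely to a finite constant.*

**Proof** By Theorem 4.2 and the strong Markov property, the path after $R_{n+1}$ has law $P_{\mu_K}$ and is independent of the history up to $R_n+\Delta$. This gives the first two assertions. The process visits $K$ at time $\theta_\Delta\ge\Delta$. So (2.3) and Theorem 4.2 give $E(R_2-R_1)<\infty$ when $\Lambda_1<\infty$, and the law of large numbers applies. •

Thus every finite-sample guarantee for independent paths started from $\mu_K$ holds for these segments, with no mixing remainder. Examples are the level of a permutation test and a deviation inequality for the empirical norm.

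With some information on the tails, the full stationary regime can also be reached. Here we claim only almost sure finiteness.

**Corollary 4.4** *Consider a family of positive recurrent diffusions satisfying Assumption 2.1.1. Suppose that on each ball the bounds of Assumption 2.1.3 hold with constants common to the family, and that the invariant probabilities are tight. Then one stopping rule is almost surely finite and gives $X_\tau$ the law $\mu$, for every member of the family and every starting point.*

**Proof** Choose cubes $K_0\subset K_1\subset\cdots$ increasing to $\mathbb R^d$, with $\mu(K_{j-1}^c)\le2^{-j-1}$ throughout the family. Theorem 4.2 for $K_j$ provides coins of probability
$$u_j=1-\mu(K_{j-1})/\mu(K_j)\le2^{-j-1}.$$
Mark each $j\ge1$ independently with probability $2^{-j}$. For each of the finitely many marked $j$, toss a coin of probability $2^ju_j$, using Lemma 5.2. Let $J$ be the largest index giving heads, or $0$ if there is none. Then
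$$P(J\le j)=\prod_{i>j}(1-u_i)=\mu(K_j).$$
Now apply the rule for $K_J$ until it ends outside $K_{J-1}$, where $K_{-1}=\emptyset$. •

**Remark 4.5** Given the local bounds, tightness holds if $a\le\sigma_1^2I$ everywhere and $x\cdot b(x)\le-\gamma$ outside a fixed ball, with $2\gamma>d\sigma_1^2$. Indeed, for small $\varepsilon>0$ the function $V=(1+|x|^2)^{1+\varepsilon}$ satisfies $LV\le C-c|x|^{2\varepsilon}$, with constants common to the family. For $d=1$ this is the form of drift condition used by Löcherbach et al. (2011), who take $2\gamma>31\sigma_1^2$.

## 5 Probabilistic tools

### 5.1 Smoothing

**Lemma 5.1** *Under Assumption 2.2, $Y$ has a unique invariant probability $\pi$. Every cell of order $m$ has mass at least $m^{-\kappa}/C_0$. With $\beta=2\kappa/\alpha$, for $0<t\le1$ and integers $m,\ell\ge1$,*
$$\|(I-\Pi_m)P_t\|_*\le Cm^{-\alpha}t^{-2-\beta},\qquad\|P_\ell-\Pi\|_*\le Ce^{-c\ell}.$$

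**Proof** Fix an open cube $Q\subset K$ with $C_0(\operatorname{diam}Q)^\alpha\le1$. If $\|f\|_\infty\le1$, the oscillation of $Uf$ is at most $1$ on $Q$ and at most $2$ on $K$. Every $U(x,\cdot)$ gives mass at least $c$ to $Q$. So $U^2$ contracts oscillations by the factor $1-c/2$, and $U$ has a unique invariant probability $\pi$.

Since $\pi T_s$ is also invariant for $U$, it equals $\pi$. The bound on cells follows from $\pi=\pi U$. The variable $S''_2$ is a sum of two independent standard exponential variables, so $P_2$ is the product of $U^2$ and a Markov kernel. Hence
$$\|P_\ell-\Pi\|\le Ce^{-c\ell}.\tag{5.9}$$

The density of $S'_t$ is $\gamma_t(s)=t(2\pi s^3)^{-1/2}e^{-(t-s)^2/(2s)}$. It is unimodal, vanishes at $0$, and is bounded by $Ct^{-2}$ for $t\le1$. Thus $\int|\gamma_t'|\le Ct^{-2}$. Moreover, $\gamma_t$ is the convolution of $e^{-s}$ with $\gamma_t+\gamma_t'$. It follows that $P_tf=Ug$ for some $g$ with $\|g\|_\infty\le Ct^{-2}\|f\|_\infty$. By Assumption 2.2.1,
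$$\|(I-\Pi_m)P_t\|\le Cm^{-\alpha}t^{-2}.\tag{5.10}$$

Write $P_t=\Pi_mP_t+(I-\Pi_m)P_{t/2}P_{t/2}$. This gives
$$\|P_tf\|_\infty\le C_0m^\kappa\pi(|f|)+Cm^{-\alpha}t^{-2}\|P_{t/2}f\|_\infty.$$
Take $m=\lceil C't^{-2/\alpha}\rceil$ with $C'$ large. We obtain
$$\|P_tf\|_\infty\le Ct^{-\beta}\pi(|f|)+2^{-\beta-1}\|P_{t/2}f\|_\infty.$$
For bounded $f$ this can be iterated, and it yields $\|P_t\|_*\le Ct^{-\beta}$. Both claims now follow from (5.9), (5.10) and the inequality $\|BB'\|_*\le\|B\|\,\|B'\|_*$. •

### 5.2 Operations on coins

Procedures that turn coins of unknown bias into new coins were studied by Keane and O'Brien (1994). Nacu and Peres (2005) obtained quotients and differences with exponential tails. We need the dependence on the parameters, so we give a direct proof. It uses path counting in the manner of Girshick, Mosteller and Savage (1946).

**Lemma 5.2** *Let $0<\delta\le1$. Suppose that we can toss independent coins with unknown probabilities $u,v$, where $v-u\ge\delta$. There are procedures depending only on $\delta$ which produce a coin of probability $u/v$ and a coin of probability $v-u$. Their number of tosses has $L^p$ norm at most $C(p)\delta^{-2}$.*

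**Proof** Put $r=\lceil4/\delta\rceil$, and thin the second coin to the probability $v'=rv/(r+2)\ge u+\delta/2$. In each round, choose one of the two coins at random and toss it. A walk started at $0$ moves up when the first coin shows heads, and down when the second does. Stop when it reaches $-r$. If it has made $j$ upward moves, output heads with probability $j/(j+r+1)$.

Put $z=u/(u+v')<1/2$. By the ballot theorem, the number of upward moves equals $j$ with probability
$$c_r(j)z^j(1-z)^{j+r},\qquad c_r(j)=\frac r{2j+r}\binom{2j+r}j.$$
These probabilities sum to one for every $r$. For $j\ge1$ we have
$$\frac j{j+r+1}\,c_r(j)=\frac r{r+2}\,c_{r+2}(j-1).$$
So the output is heads with probability $\frac r{r+2}\cdot\frac z{1-z}=u/v$.

The walk has drift at most $-\delta/4$ per round. By Hoeffding's inequality, it needs more than $n\ge8r/\delta$ rounds with probability at most $e^{-n\delta^2/128}$. This gives the moment bounds.

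For the difference, mixing gives a coin of probability $(1-v+u)/2$. Divide it by a fair coin, using $\delta/2$ in place of $\delta$, and exchange heads and tails. •

### 5.3 Random sums

**Lemma 5.3** *Let $p\ge1$, let $Z_i\ge0$, and let $N$ be integer valued. Suppose that $\{N\ge i\}\in\mathcal G_{i-1}$ for a filtration $(\mathcal G_i)$, and that $E(Z_i^p\mid\mathcal G_{i-1})\le z^p$ on this event. Then $\|\sum_{i\le N}Z_i\|_p\le2z\|N\|_{2p}$.*

**Proof** By the inequalities of Minkowski and Markov, the norm is at most
$$z\sum_{i\ge1}P(N\ge i)^{1/p}\le z\sum_{i\ge1}\min\big(1,\|N\|_{2p}^2/i^2\big)\le2z\|N\|_{2p}.\qquad\bullet$$

## 6 Control of the recursion

The calls made by $\mathcal A$ do not form a Galton–Watson tree. The length of a call is correlated with its output, and the output affects the number of later calls. The next proof takes this into account.

**Proposition 6.1** *For every $p\ge1$ and every starting point, the number of runs made by $\mathcal A$ has $p$-th moment at most $C(p)$.*

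**Proof** Let $M_p(r)$ be the supremum over starting points of the $p$-th moment of the number of runs and true resets in $\mathcal A_r$. Then $M_p(0)=1$. By the coupling of Section 4 and monotone convergence, it suffices to bound $M_p(r)$ uniformly in $r$.

For $\mathcal A_{r+1}$ this number is $\sum_{i\le N}Z_i$. Here $N$ has the same law as in Proposition 3.1. We have $Z_i=1$ if step $i$ is a run, and otherwise $Z_i$ is the count for a call to $\mathcal A_r$. The mean number of calls is at most $1/2$. Conditioning at the start of each step gives
$$E\sum_{i\le N}Z_i^p\le C+\tfrac12M_p(r).\tag{6.11}$$
In particular $M_1(r)$ is bounded, and so is $M_p(r)$ for $p\le1$.

For $p>1$, define $\varepsilon$ by $(1+\varepsilon)^p=3/2$. Let $z_1\ge z_2$ be the two largest of the $Z_i$, with $z_2=0$ if $N=1$. If $z_2\le\varepsilon z_1/N$, the sum is at most $(1+\varepsilon)z_1$. Otherwise it is at most $N^{3/2}(z_1z_2/\varepsilon)^{1/2}$. Hence
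$$\Big(\sum_{i\le N}Z_i\Big)^p\le\frac32\sum_{i\le N}Z_i^p+C(p)N^{3p/2}\sum_{i<j\le N}(Z_iZ_j)^{p/2}.$$
For $i<j$, two successive conditionings give
$$E\big[(Z_iZ_j)^{3p/4};N\ge j\big]\le M_{3p/4}(r)^2.$$
Since $N$ has all moments, $\sum_jj\,\|N^{3p/2}1_{\{N\ge j\}}\|_3\le C(p)$. Hölder's inequality and (6.11) therefore yield
$$M_p(r+1)\le\tfrac34M_p(r)+C(p)\big(1+M_{3p/4}(r)^{4/3}\big).$$
So a uniform bound of order $3p/4$ implies one of order $p$. Starting from $p=1$, we reach every order. •

## 7 Proof of Proposition 2.3

For bounded Borel $f$ on $K$, the function $Uf$ extends to $\mathbb R^d$ as
$$u(z)=E_z\int_0^\infty e^{-A_t}f(X_t)\,dA_t,\qquad|u|\le\|f\|_\infty.$$

*Regularity.* We use the Krylov–Safonov estimate (Gilbarg and Trudinger, 2001, Corollary 9.24). There are $C$ and $\alpha_0\in(0,1)$, depending only on $d,b_0,\sigma_0,\sigma_1$, with the following property. If $h$ is bounded and $Lh=0$ in a ball $B(x,r)\subset D$ with $r\le1$, then
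$$|h(x)-h(y)|\le C(|x-y|/r)^{\alpha_0}\|h\|_\infty\quad\text{for }y\in B(x,r/2).$$

Let $x,y\in K$ and $r=|x-y|^{1/2}$. We may suppose $0<r<1/2$. Let $\zeta$ be the exit time from $B(x,r)$, and put $h(z)=E_zu(X_\zeta)$. In this ball $Lh=0$, and the strong Markov property gives
$$|u(z)-h(z)|\le2\|f\|_\infty E_z\zeta\le Cr^2\|f\|_\infty.$$
Thus Assumption 2.2.1 holds with $\alpha=\alpha_0/2$.

*Lower bound.* Let $Q\subset K$ be an open cube with centre $z$ and side $r$. Put $\rho(y)=|y-z|$ and $R=2\sqrt d$, so that $B(z,R)\subset D$. If $k$ is large enough in terms of the known constants, then for $0<\rho\le R$,
$$L\rho^{-k}\ge k\rho^{-k-2}\Big(\frac{(k+2)\sigma_0^2-d\sigma_1^2}2-b_0R\Big)\ge\rho^{-k}.$$
So $e^{-t}(\rho(X_t)^{-k}-R^{-k})$ is a submartingale up to the exit time $\zeta$ from $\{r/4<\rho<R\}$. For $x\in K$ we have $\rho(x)\le R/2$, and therefore
$$E_x\big[e^{-\zeta};\rho(X_\zeta)\le r/4\big]\ge cr^k.$$
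From a point with $\rho\le r/4$, Doob's inequality shows that $X$ stays in $Q$ for a time $cr^2$ with probability at least $1/2$. Since $A_t\le t$, we get $U(x,Q)\ge cr^{k+2}$. This is Assumption 2.2.2.

*Invariant law.* By the ratio ergodic theorem, $s^{-1}\int_0^sf(Y_v)\,dv\to\mu_K(f)$ almost surely. Taking expectations under $P_\pi$ gives $\pi=\mu_K$.

*Moments.* Starting in $K$, cut the path into stages, each consisting of a passage to $\partial D$ followed by a return to $K$. The exit time from $D$ has $L^p$ norm at most $C(p)$. So, given the past, the duration of a stage has $L^p$ norm at most $C(p)+\Lambda_p$. By the lower bound above with $r=1$, each stage increases $A$ by at least $c$ with conditional probability at least $c$. The number of stages begun by time $\theta_1$ thus has a geometric tail, and Lemma 5.3 gives (2.3). •

## 8 Impossibility results

In dimension one, the hitting time of a point gives a regeneration law that does not depend on the drift. Nummelin splitting also allows a prescribed law. The first result shows that, for $d\ge2$, no observable rule of finite mean can do the same.

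**Proposition 8.1** *Let $d\ge2$, $\sigma=I$ and $x\in\mathbb R^d$. Suppose that a stopping rule $\tau$ is almost surely finite and gives $X_\tau$ the same law $\nu\ne\delta_x$ for all drifts in $\mathcal M(b_0,1,1)$. Then $E_x\tau=\infty$ for every drift of this class with $\sup_D|b|<b_0$.*

**Proof** Suppose that $E_x\tau<\infty$ for such a drift $b$. For $V\in C_c^\infty$ and small $\varepsilon>0$, the drift $b+\varepsilon\nabla V$ is in the class, since recurrence is unaffected by a change on a compact set. Its likelihood ratio up to time $\tau$ is
$$Z=\exp\big(\varepsilon M_\tau-\tfrac12\varepsilon^2\langle M\rangle_\tau\big),\qquad M_t=\int_0^t\nabla V(X_s)\cdot dW_s.$$
We have $E(\sqrt Z-1)^2\le-E\log Z=O(\varepsilon^2)$. So $(\sqrt Z-1)/\varepsilon$ is bounded in $L^2$, and it follows that $(Z-1)/\varepsilon\to M_\tau$ in $L^1$. As the law of $X_\tau$ does not depend on $\varepsilon$, we get $E(M_\tau\mid X_\tau)=0$.

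Let $m_y$ be the mean occupation measure up to $\tau$, given $X_\tau=y$. It is finite for $\nu$-almost every $y$. By Itô's formula and separability, there is some $y\ne x$ such that $m_y$ is finite and
$$V(y)-V(x)=\int LV\,dm_y\qquad\text{for all }V\in C_c^\infty.\tag{8.12}$$

Put $\rho=|\cdot-y|$ and $v=-\log\rho-\lambda\rho$. Since $d\ge2$, for large $\lambda$ we have $Lv\le0$ in a punctured ball around $y$ that avoids $x$. Let $\chi$ be a smooth cutoff supported in this ball and equal to $1$ near $y$. Let $\phi_n$ be smooth, nondecreasing and concave, equal to the identity up to $n$ and constant after $n+1$.

Then $V_n=\chi\,\phi_n(v)$ belongs to $C_c^\infty$, with $V_n(y)\ge n$ and $V_n(x)=0$. Near $y$ we have $LV_n\le0$. Outside a fixed neighbourhood of $y$, the function $V_n$ does not depend on $n$ when $n$ is large. So $LV_n$ is bounded above uniformly in $n$, which contradicts (8.12). •

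Next, the bound on the drift is needed. The argument adapts the one of Asmussen et al. (1992) for countable chains.

**Proposition 8.2** *Let $d\ge2$, $\sigma=I$ and $x\in\mathbb R^d$. No stopping rule is almost surely finite and gives $X_\tau$ the law $\mu_K$ for all smooth positive recurrent drifts.*

**Proof** Take $b=-\nabla V$ with $V(z)=|z|^2$, and a point $y\ne x$ interior to $K$. Since $y$ is polar, there is a closed ball $B\subset K$ around $y$ that is avoided on $[0,\tau]$ with probability greater than $1/2$. This probability does not change if $V$ is modified inside $B$. But the invariant density is proportional to $e^{-2V}$, so lowering $V$ there makes $\mu_K(B)>1/2$. This is a contradiction. •

Finally, identity (3.5) uses arbitrarily short time intervals. The last result shows that Theorem 4.1 has no counterpart in discrete time, even for kernels much more regular than Assumption 2.2 requires of $U$.

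**Proposition 8.3** *Let $d,k\ge1$, $0<\varepsilon\le1/2$ and $x_0\in K$. Let $\mathcal P$ be the set of smooth transition densities $p$ on $K$ with $\|p-1\|_{C^k}<\varepsilon$, and let $\pi_p$ be the invariant law of $p$. For the chain $(Y_n)$ started at $x_0$, no stopping rule satisfies $E^p\tau<\infty$ and $Y_\tau\sim\pi_p$ for all $p\in\mathcal P$.*

**Proof** Suppose that $\tau$ is such a rule, and fix a bounded Borel $f$. Choose a countable family of smooth functions $0\le\chi\le1$ which, for every point, contains functions equal to $1$ at that point with arbitrarily small support. Let $g$ range over the rational polynomials with zero integral on $K$. Let $\mathcal P_0\subset\mathcal P$ be the countable set of densities of the form $1+\sum_is_i\chi_i(x)g_i(y)$, with finitely many rational $s_i$.

Let $\Phi_n(x_0,\dots,x_n;p)$ be the mean of $f(Y_\tau)1_{\{\tau<\infty\}}$ when the first positions are fixed and the chain then follows $p$. Call this history *good* if, for all $p\in\mathcal P_0$, the corresponding mean of $\tau$ is finite and $\Phi_n=\pi_p(f)$. The history $(x_0)$ is good. We show that almost every one-step extension of a good history is good.

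Fix $p\in\mathcal P_0$ and $g$. Put $p'(x,y)=p(x,y)+s\chi(x)g(y)$, where $\chi(x_n)=1$ and the rational $s>0$ is so small that $p'\in\mathcal P_0$. Using $p'$ for the next transition only changes $\Phi_n$ by exactly
$$s\int_K\Phi_{n+1}(x_0,\dots,x_n,y;p)\,g(y)\,dy.\tag{8.13}$$
By Pinsker's inequality, using $p'$ also for the later transitions causes a further change of at most
$$Cs\Big(E^p\sum_{n<i<\tau}\chi(Y_i)\Big)^{1/2},$$
where the mean is taken given the history, and $C$ depends only on $f$ and $g$. The total change is $\pi_{p'}(f)-\pi_p(f)$. By Doeblin's condition, its modulus is at most $Cs\int\chi$.

Divide by $s$ and shrink the support of $\chi$ to $x_n$. Dominated convergence shows that the integral in (8.13) vanishes. Since $g$ is arbitrary, $\Phi_{n+1}$ is almost everywhere constant in $y$, and the constant must be $\pi_p(f)$. The mean of $\tau$ stays finite for almost every $y$. This proves the claim.

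Now take $p=1$. By martingale convergence, $E(f(Y_\tau)\mid Y_0,Y_1,\dots)=\int_Kf$ for every $f$. So the conditional law of $Y_\tau$ given the path is Lebesgue measure. But this law is carried by the countable set of visited points, a contradiction. •

Proposition 8.3 concerns general chains. It does not decide whether finite mean is possible for diffusions sampled at a fixed step. We also leave open whether exponential moments can be obtained in Theorem 4.1.
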